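# SHARP FLUCTUATION BOUNDS FOR EMPIRICAL DISTRIBUTIONS OF STATIONARY SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator computed from an arbitrary stationary ergodic sample has no guaranteed rate of convergence, but one can count how often it moves by more than $\varepsilon$. For the supremum norm over any countable, uniformly bounded class of functions, the best possible exponential tail bound for this count is determined, up to absolute constants in the bound and in $\varepsilon$. The empirical distribution attains it, and no estimator that is consistent for finite hidden Markov samples does better. For an arbitrary nonlinear parameter, a corresponding result on the expected count holds for the plug-in estimator at the sample sizes $1,2,4,\dots$, and up to a logarithmic factor at all sizes. The theorems are applied to classes of sets, the Wasserstein distance, and kernel estimators of the distribution function and the quantile.

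## 1. Introduction

The distribution function and the quantiles can be estimated with almost no assumptions on dependence. Kulczycki and Dawidowicz [13] showed that their kernel estimators are strongly consistent as soon as the empirical distributions converge, at continuity points and for unique quantiles respectively. This covers all stationary ergodic samples. In such generality there is no rate of convergence [12], and hence no inequality of the Dvoretzky–Kiefer–Wolfowitz type. One can still ask how many times an estimate will have to be substantially revised as the data accumulate.

This paper answers that question. Theorem 1 reduces it, for every parameter, to a question about martingales, with an upper bound for the plug-in estimator and a lower bound for all consistent estimators. Theorem 2 treats supremum norms and gives matching exponential tails on an explicit scale. For small $\varepsilon$, the following sharp orders of the number of $\varepsilon$-fluctuations result.

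| Distance | Order |
|---|---|
| supremum over a countable class of sets of dual Littlestone dimension $D$ | $D\,\varepsilon^{-2}$ |
| Wasserstein, on a compact space with finite Talagrand functional $\gamma$ | $\gamma^2\varepsilon^{-2}$ |
| total variation or Kolmogorov, $n$ possible values | $\varepsilon^{-2}\log n$ |
| Lévy, data in $[0,1]$ | $\varepsilon^{-2}\log(1/\varepsilon)$ |
| Kolmogorov, after logistic smoothing with fixed $h\le 1/4$, data in $[0,1]$ | $\varepsilon^{-2}\log(1/h)$ |
| Kolmogorov, data in $[0,1]$ | no bound exists |

For the averages of one real function, such inequalities go back to Bishop [6]; see also [9, 10, 11]. The vector-valued versions [4, 8] require uniform convexity or martingale cotype, which general supremum norms lack. Hochman [7] obtained upcrossing inequalities for nonlinear statistics under a covering condition. Adams and Nobel [2] proved uniform convergence on Vapnik–Chervonenkis classes under ergodic sampling, without a quantitative bound. Corollary 1 shows exactly when a bound on fluctuations exists.

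Several tools are borrowed. Comparison with dyadic martingales comes from [9]. Lemma 4 combines the duality of martingale type and cotype [17] with sequential symmetrization [18] and a block argument from [5]. For total variation, the sharp martingale estimate is due to Neyman [15]. The construction in Lemma 1 belongs to the tradition of [1], and slowly switching Markov chains are also used in [21].

## 2. Fluctuations of estimators

### 2.1. Basic notions

The letters $c,C$ denote positive absolute constants whose values may change. For a sequence $a=(a_m)$ in a metric space $(\Theta,\rho)$, let $N_\varepsilon(a)$ be the supremum of those $k$ for which there are indices

$$m_1<m_1'\le m_2<m_2'\le\dots\le m_k<m_k',\qquad \rho(a_{m_i},a_{m_i'})>\varepsilon .$$

These pairs are called *jumps*. Reversing a finite sequence does not change $N_\varepsilon$.

Let $\sigma_0$ be the first index, and let $\sigma_{i+1}$ be the first $t>\sigma_i$ with $\rho(a_t,a_{\sigma_i})>\varepsilon/2$. Denote by $Y_\varepsilon(a)$ the number of these *exit times* $\sigma_1,\sigma_2,\dots$ Every interval $(m_i,m_i']$ contains one of them, so

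$$N_\varepsilon(a)\le Y_\varepsilon(a).\tag{1}$$

Let $E$ be a measurable space and $\mathcal M$ the set of finitely supported probability measures on it. A *stationary sample* is a strictly stationary sequence $X_1,X_2,\dots$ in $E$. Its empirical distributions are $\mu_m=m^{-1}\sum_{i\le m}\delta_{X_i}$.

A *parameter* is any mapping $T:\mathcal M\to\Theta$ for which the distances $\rho(T(\mu_m),T(\mu_{m'}))$ are measurable functions of the sample. No continuity is assumed.

A *hidden Markov sample* is a function of a stationary, irreducible, aperiodic Markov chain with finitely many states. An estimator $\hat T_m=\hat T_m(X_1,\dots,X_m)$ is called *consistent* if $\hat T_m\to T(\mu)$ in probability for every such sample, where $\mu$ is the law of $X_1$. This is weaker than consistency for all ergodic samples.

A *martingale* will mean an $\mathcal M$-valued martingale $M=(M_0,\dots,M_n)$ on a finite probability space, with filtration $(\mathcal G_t)$ and trivial $\mathcal G_0$. Put

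$$W(\varepsilon)=\sup_M\ \mathbb E\,N_\varepsilon\big(T(M_0),\dots,T(M_n)\big),\tag{2}$$

where the length $n$ is arbitrary.

### 2.2. An arbitrary parameter

First it will be shown that a consistent estimator can be forced to retrace any martingale backwards.

**LEMMA 1.** *Let $M$ be a martingale and $\alpha,\eta>0$. Suppose that $\mathbb P(\rho(\hat T_m,T(\mu))>\alpha)\to0$ for every hidden Markov sample whose marginal $\mu$ is a value of $M$. Then there are a hidden Markov sample, a copy of $M$ on the same space, and integers $m_n<\dots<m_0$ such that, with probability at least $1-\eta$,*

$$\rho(\hat T_{m_t},T(M_t))\le\alpha\quad\text{for all }t.\tag{3}$$

*If the estimator is consistent, one can therefore arrange that $N_\varepsilon(\hat T)\ge N_\varepsilon(T(M))$ with probability at least $1-\eta$.*

PROOF. Let $\xi_t$ choose a successor for each atom of $\mathcal G_{t-1}$, according to the conditional probabilities. Let $\xi_{n+1}$ choose, for each atom of $\mathcal G_n$, a point with law $M_n$. Make all choices independently. This gives independent finite-valued variables and a point $x(\xi_1,\dots,\xi_{n+1})$ whose conditional law, given $\xi_1,\dots,\xi_t$, is $M_t$.

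Let $\xi_t(i)$, $i\ge1$, be independent chains starting at $\xi_t$. At each step the $t$-th chain is replaced by a fresh copy with probability $p_t>0$, and otherwise stays put. Then $X_i=x(\xi_1(i),\dots,\xi_{n+1}(i))$ is a hidden Markov sample.

Put $p_{n+1}=1$ and $\eta'=\eta/(n+1)^2$, assuming $\eta<1$. Suppose that $p_{t+1},\dots,p_{n+1}$ have been chosen. Let $X^t$ be the sample obtained by freezing the first $t$ chains at their initial values. Given those values, it is hidden Markov with marginal $M_t$. Choose $m_t$, larger than all sizes chosen before, so that

$$\mathbb P\big(\rho(\hat T_{m_t}(X^t),T(M_t))>\alpha\big)\le\eta'.$$

If $t\ge1$, put $p_t=\eta'/m_t$.

For $s\le t$ one has $p_sm_t\le\eta'$. Hence $X$ and $X^t$ agree up to time $m_t$ outside an event of probability $n\eta'$. A union bound gives (3).

Since $T(M)$ takes finitely many values, every distance between them that exceeds $\varepsilon$ also exceeds $\varepsilon+2\alpha$ when $\alpha$ is small. This proves the last assertion. ∎

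The upper bound rests on a deterministic estimate. Fix a sequence $(x_i)_{i\in\mathbb Z}$ in $E$. For a finite interval $H$ of integers, write $A_H=|H|^{-1}\sum_{i\in H}\delta_{x_i}$. If $H$ is cut into successively finer partitions and $u$ is uniform on $H$, then the averages over the cells containing $u$ form a martingale.

A *dyadic interval of level* $j\ge0$ is $J=[a,a+2^j)$, where $2^j$ divides $a$. Put $J^*=[a,a+3\cdot2^j)$. For $s\in J$, consider the decreasing chain

$$J^*\supset[s,s+2^{j+1})\supset[s,s+2^{j+1}-1)\supset\dots\supset[s,s+2^j).\tag{4}$$

Let $b_\varepsilon(J)$ be the maximum, over $s\in J$, of $N_\varepsilon(T(A_H))$ as $H$ runs through this chain. Sums over $J$ below are over dyadic intervals.

**LEMMA 2.** *One has $b_\varepsilon(J)\le3W(\varepsilon)$. Moreover, for every dyadic interval $J_0$ and every integer $L\ge1$,*

$$\sum_{J\subset J_0}|J|\min(b_\varepsilon(J),L)\le C\,W(\varepsilon)\log(2L)\,|J_0|.\tag{5}$$

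PROOF. Cut $J^*$ successively at the endpoints of the intervals (4). For one third of the points $u\in J^*$, the resulting martingale follows the whole chain. This gives the first assertion.

Put $b(J)=\min(b_\varepsilon(J),L)$ and discard the intervals with $b(J)=0$. For each remaining $J$, select a subchain of (4) with at least $b(J)$ jumps, consisting of $J^*$ and at most $2b(J)$ further intervals. It has at most $2b(J)+3\le5b(J)$ distinct endpoints.

Let $q=\lceil\log_2(20L)\rceil$. Divide the intervals $J\subset J_0$ into $3q$ families according to $j\bmod q$ and $a\bmod3$, and fix one family. Within it, the intervals $J^*$ of equal level are disjoint. All of them lie in $J_0^*$.

Now cut $J_0^*$ as follows. Go through the family in order of decreasing length, and for each $J$ cut successively at the endpoints of its subchain. Call $J$ *spoiled* if a cut made for a longer member falls strictly inside $J^*$.

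If $J$ is not spoiled, the martingale follows its subchain for at least $|J|$ points $u$. Different members use disjoint periods of time, so

$$\sum_{J\text{ not spoiled}}|J|\,b(J)\le W(\varepsilon)|J_0^*|=3W(\varepsilon)|J_0|.$$

Each cut spoils at most one member at each lower level. Therefore

$$\sum_{J\text{ spoiled}}|J|\,b(J)\le L\sum_J5b(J)\,|J|\sum_{i\ge1}2^{-qi}\le\frac12\sum_J|J|\,b(J).$$

Each family thus contributes at most $6W(\varepsilon)|J_0|$, and (5) follows. ∎

**LEMMA 3.** *Let $L\in\{1,2,\dots,\infty\}$ and $W(\varepsilon)<\infty$. Suppose that, for all sequences $(x_i)$ and all dyadic $J_0$,*

$$\sum_{J\subset J_0}|J|\min(b_\varepsilon(J),L)\le\Lambda|J_0|.\tag{6}$$

*Let $S\subset\mathbb N$ have at most $L$ elements in each interval $[2^j,2^{j+1})$. Then every stationary sample satisfies*

$$\mathbb E\exp\frac{N_{5\varepsilon}(T(\mu_m):m\in S)}{2(1+W(\varepsilon)+3\Lambda)}\le2.$$

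PROOF. Let $s$ be uniform on $[0,2^n)$, and let $J^j$ be the dyadic interval of level $j$ containing $s$. Then $M=(A_{J^n},\dots,A_{J^0})$ is a martingale.

Select its $\varepsilon$-jumps greedily, each time taking the jump that ends first among those starting at or after the previous end. This selects exactly $N_\varepsilon(T(M))$ jumps. Whether one of them ends at $J$ depends only on $J$ and its ancestors. Put $w_0(J)=1$ if it does, and $w_0(J)=0$ otherwise.

Of the selected jumps ending at subintervals of a given $J_0$, all but at most one also start at such subintervals. Hence the weights $w=w_0+3\min(b_\varepsilon,L)$ satisfy

$$\sum_{J\subset J_0}|J|\,w(J)\le\Lambda'|J_0|,\qquad\Lambda'=1+W(\varepsilon)+3\Lambda,\tag{7}$$

for every dyadic $J_0\subset[0,2^n)$.

Next,

$$N_{5\varepsilon}\big(T(A_{[s,s+m)}):m\in S,\ m<2^{n+1}\big)\le Z(s):=\sum_{j=0}^nw(J^j).\tag{8}$$

To see this, assign to $m$ the level $\lfloor\log_2m\rfloor$ and distinguish three kinds of jumps.

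(a) At most $\min(b_\varepsilon(J^j),L)$ jumps have both ends at level $j$.

(b) Each level contains an end of at most two jumps between different levels. Those with an end at a level where $b_\varepsilon(J^j)\ge1$ therefore number at most $2\sum_j\min(b_\varepsilon(J^j),L)$.

(c) Suppose that $b_\varepsilon(J^j)=0$ and $m$ has level $j$. Both $[s,s+m)$ and $J^j$ occur in chains (4) beginning with $(J^j)^*$, so $\rho(T(A_{[s,s+m)}),T(A_{J^j}))\le2\varepsilon$. Each remaining jump thus produces an $\varepsilon$-jump of $T(M)$, and these do not overlap.

This proves (8).

The last step is the John–Nirenberg argument. For an integer $p\ge1$,

$$Z(s)^p\le p!\sum_{[0,2^n)\supset J_1\supset\dots\supset J_p\ni s}w(J_1)\cdots w(J_p),$$

where the inclusions need not be strict. Average over $s$ and apply (7) successively to $J_p,\dots,J_1$. The average of $Z^p$ is at most $p!\,\Lambda'^p$, so the average of $\exp(Z/2\Lambda')$ is at most $2$.

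Take $x_i=X_{i+1}$ for $i\ge0$, with arbitrary values for $i<0$. By stationarity, the law of the left side of (8) does not depend on $s$. Taking expectations and letting $n\to\infty$ completes the proof. ∎

**THEOREM 1.** *Let $T$ be any parameter, let $\varepsilon>0$, and put $W=W(\varepsilon)$.*

(i) *If $W<\infty$ and $S\subset\mathbb N$ has at most $L\in\{1,2,\dots,\infty\}$ elements in each interval $[2^j,2^{j+1})$, then for every stationary sample and every $k\ge1$,*

$$\mathbb P\big(N_{5\varepsilon}(T(\mu_m):m\in S)\ge k\big)\le2\exp\left(-\frac{ck}{(1+W)\log(2+\min(L,W))}\right).$$

(ii) *For every consistent estimator, the supremum of $\mathbb E\,N_\varepsilon(\hat T)$ over hidden Markov samples is at least $W$.*

PROOF. Since $b_\varepsilon\le3W$, the number $L$ in (6) may be replaced by $\min(L,\lfloor3W\rfloor+1)$. Assertion (i) then follows from Lemmas 2 and 3 and Markov's inequality. Assertion (ii) follows from Lemma 1 by letting $\eta\to0$. ∎

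At the sizes $1,2,4,\dots$, the plug-in estimator thus has on average at most $C(1+W)$ fluctuations of size $5\varepsilon$. No consistent estimator can guarantee fewer than $W$ of size $\varepsilon$. At all sample sizes, the upper bound loses a factor $\log(2+W)$. Whether some nonlinear parameter needs this factor is left open. For supremum norms it will now be removed.

### 2.3. The empirical distribution in a supremum norm

Let $\mathcal F$ be a countable, uniformly bounded class of measurable real functions on $E$. Write $\nu f=\int f\,d\nu$ and

$$\|\nu\|=\sup_{f\in\mathcal F}|\nu f|,\qquad\Delta=\sup_{x,y}\|\delta_x-\delta_y\|.$$

The parameter is now $T(\mu)=(\mu f)_{f\in\mathcal F}$, with the supremum distance.

Let $\xi_1,\xi_2,\dots$ be independent symmetric signs, and define

$$R_n=\sup\ \mathbb E\sup_{x\in E}\sum_{t=1}^n\xi_tf_t(x),\qquad V(\varepsilon)=\min\{n\ge1:R_n\le\varepsilon n\},\tag{9}$$

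with $\min\emptyset=\infty$. The outer supremum is over all choices of $f_t\in\mathcal F$ depending on $\xi_1,\dots,\xi_{t-1}$. Thus $R_n$ is the sequential Rademacher complexity [18] with the roles of points and functions exchanged. One has $R_1=\Delta/2$, and $R_n$ is nondecreasing by Jensen's inequality.

**LEMMA 4.** *If $V=V(\varepsilon)<\infty$, then*

$$R_n\le\varepsilon\sqrt{6nV}\quad\text{for }n\le V,\tag{10}$$

$$W(\delta)\le CV\varepsilon^2/\delta^2\quad\text{for }\delta\ge20\varepsilon.\tag{11}$$

PROOF. Divide $kn$ signs into $n$ blocks of length $k$. Use one function throughout each block, choosing it from the signs of the previous block sums. A zero sum is given the first sign of its block. The expected modulus of a block sum is at least $\sqrt{k/3}$, by its second and fourth moments. Conditioning on the block signs and applying Jensen's inequality gives $R_{kn}\ge\sqrt{k/3}\,R_n$. The choice $k=\lfloor V/n\rfloor\ge V/2n$ proves (10).

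Next, every martingale satisfies

$$\mathbb E\sum_{t=1}^n\|M_t-M_{t-1}\|\le2R_n.\tag{12}$$

Indeed, let $g_t\in\mathcal F\cup(-\mathcal F)$ be $\mathcal G_t$-measurable, and put $\bar g_t=\mathbb E(g_t\mid\mathcal G_{t-1})$. The martingale property gives

$$\mathbb E\sum_t(M_t-M_{t-1})g_t=\mathbb E\,M_n\sum_t(g_t-\bar g_t)\le\mathbb E\sup_x\sum_t(g_t-\bar g_t)(x).\tag{13}$$

Define convex functionals of bounded functions $\varphi$ on $E$ by

$$U_0(\varphi)=\sup_x\varphi(x),\qquad U_{k+1}(\varphi)=\sup_{f\in\mathcal F}\tfrac12\big[U_k(\varphi+2f)+U_k(\varphi-2f)\big].$$

Then $U_n(0)=2R_n$. If $g$ is a random element of $\mathcal F\cup(-\mathcal F)$ and $g'$ is an independent copy, convexity yields

$$\mathbb EU_k(\varphi+g-\mathbb Eg)\le\mathbb EU_k(\varphi+g-g')\le\tfrac12\mathbb E\big[U_k(\varphi+2g)+U_k(\varphi-2g)\big]\le U_{k+1}(\varphi).$$

Applying this conditionally for $t=n,\dots,1$ bounds (13) by $2R_n$. Taking the supremum over the $g_t$ gives (12).

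Let $\delta\ge20\varepsilon$ and $n=\lceil400V\varepsilon^2/\delta^2\rceil$, so that $n\le V$. Apply (12) to a martingale observed at its first $n$ exit times, replacing missing exit times by the final time. By (10),

$$\mathbb P(Y_\delta\ge n)\le\frac{4R_n}{n\delta}\le\frac12.$$

Restarting after every $n$ exits gives $\mathbb P(Y_\delta\ge kn)\le2^{-k}$, and so $W(\delta)\le2n$ by (1). If $\delta\ge\Delta$, then $W(\delta)=0$. Otherwise $\delta^2<4R_1^2\le24V\varepsilon^2$, and therefore $n\le424V\varepsilon^2/\delta^2$. ∎

**LEMMA 5.** *Let $V=V(\varepsilon)<\infty$ and $\theta=20\varepsilon$. For every sequence $(x_i)$ and every dyadic $J_0$,*

$$\sum_{J\subset J_0}|J|\,b_{91\theta}(J)\le CV|J_0|.$$

PROOF. Fix $J$ of level $j$. For $1\le l\le j$, divide $J^*$ into $2^l$ equal intervals, called cells of depth $l$. The cells of depth $j+1$ are single points. A cell $B$ of depth $l=l(B)$ satisfies $|B|\le2^{-l}|J^*|$. For $G\subset J^*$, put

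$$e_J(G)=\sum_{B\subset G}\frac{|B|}{|J^*|}\Big(\|A_B-A_{J^*}\|-2^{l(B)/2}\theta\Big)_+,\qquad\Sigma(G)=\sum_{i\in G}(\delta_{x_i}-A_{J^*}).$$

An interval $G$ is the disjoint union of its maximal cells, with at most four of each depth. Since $4\sum_{l\ge1}2^{-l/2}<10$,

$$\|\Sigma(G)\|\le|J^*|\,\big(10\theta+e_J(G)\big).$$

For members $H'\subset H$ of a chain (4),

$$A_H-A_{H'}=\frac{\Sigma(H\setminus H')}{|H|}-\frac{|H\setminus H'|}{|H|}\cdot\frac{\Sigma(H')}{|H'|}.$$

Both members have length at least $|J^*|/3$, and $H\setminus H'$ consists of at most two intervals. Hence

$$\|A_H-A_{H'}\|\le90\theta+3e_J(H\setminus H')+3\frac{|H\setminus H'|}{|J|}\,e_J(J^*).$$

For non-overlapping jumps, the sets $H\setminus H'$ are disjoint and have total length at most $2|J|$. Summing over the jumps gives

$$\theta\,b_{91\theta}(J)\le9\,e_J(J^*).\tag{14}$$

Now fix the residue of $a$ modulo 3. The corresponding intervals $J^*$ of level $j$ partition $\mathbb Z$, and those of level $j-1$ are their halves. Add the partition into points as level $-1$. The interval $J_0^*$ is covered by at most two members $H$ of the partition at the level of $J_0$.

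On each such $H$, the partitions define a martingale. Write $M^{(j)}$ for its value at level $j$. For fixed $l$, the pairs of levels $(j,j-l)$ split into $l$ non-overlapping families. Thus, summing over $J$ with the fixed residue,

$$\sum_{J^*\subset H}|J^*|\,e_J(J^*)=|H|\sum_{l\ge1}\mathbb E\sum_{j\ge l-1}\Big(\|M^{(j-l)}-M^{(j)}\|-2^{l/2}\theta\Big)_+\le|H|\sum_{l\ge1}l\int_{2^{l/2}\theta}^\infty W(\delta)\,d\delta.$$

By (11), the right side is at most $CV\theta|H|\sum_ll\,2^{-l/2}\le CV\theta|H|$. Sum over the three residues and the intervals $H$, and apply (14). ∎

**LEMMA 6.** *If $R_n>\varepsilon n$, then for every $k\ge1$ there is a martingale with*

$$\mathbb P\big(N_{\varepsilon/5}(T(M))\ge k\big)\ge24^{-\lceil2k/n\rceil}.$$

PROOF. Choose $f_t$ and $x(\xi)$ in (9) so that $\mathbb E\sum_t\xi_tf_t(x(\xi))>\varepsilon n$. Let $M_t$ be the conditional law of $x(\xi)$ given $\xi_1,\dots,\xi_t$. Then $M_t-M_{t-1}=\xi_t\nu_t$, where $\nu_t$ depends only on the earlier signs. Also $\mathbb E\,\xi_tf_t(x(\xi))=\mathbb E\,\nu_tf_t$, so $\mathbb E\sum_t\|\nu_t\|>\varepsilon n$.

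Call a step *long* if its norm is at least $\varepsilon/2$. Whenever $k_t=\lfloor2\|\nu_t\|/\varepsilon\rfloor\ge1$, replace the $t$-th step by a symmetric random walk with steps $\pm\nu_t/k_t$, run until it reaches $M_{t-1}\pm\nu_t$. This walk stays in $\mathcal M$ and makes at least $k_t$ long steps. The expected total number of long steps exceeds $n$. It still does after truncation at a sufficiently large deterministic time.

Restart the truncated martingale at an atom where the conditional expected number $v$ of remaining long steps is greatest. Then $v\ge n$. By maximality, the number $Z$ of long steps satisfies $\mathbb EZ^2\le v+2v^2\le3v^2$. The Paley–Zygmund inequality gives $\mathbb P(Z\ge n/2)\ge1/12$. Call this martingale $M'$ and its initial value $\mu$.

One *round* consists in running $(\mu+M'_t)/2$ and then moving, with equal probabilities, to $\mu$ or to the final value of $M'$. In the first case a new round begins. In the second case the process stays where it is.

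With probability at least $1/24$, a round contains at least $n/2$ steps of norm at least $\varepsilon/4$ and is followed by another round. It remains to allow $\lceil2k/n\rceil$ rounds. ∎

**THEOREM 2.** *Let $\mathcal F$ be countable and uniformly bounded, let $0<\varepsilon<\Delta/2$, and let $k\ge1$. Use the convention $k/\infty=0$.*

(i) *For every stationary sample, the sequence of all empirical distributions satisfies*

$$\mathbb P\big(N_{10^4\varepsilon}(T(\mu_m):m\ge1)\ge k\big)\le2\exp\big(-ck/V(\varepsilon)\big).$$

(ii) *For every consistent estimator there is a hidden Markov sample with*

$$\mathbb P\big(N_{\varepsilon/5}(\hat T)\ge k\big)\ge\tfrac1{25}\exp\big(-13k/V(\varepsilon)\big).$$

PROOF. For (i), assume $V=V(\varepsilon)<\infty$. Apply Lemma 3 with $L=\infty$ and threshold $91\theta=1820\varepsilon$. Lemmas 4 and 5 bound the denominator there by $CV$.

For (ii), note that $V\ge2$, since $R_1>\varepsilon$. If $V$ is finite, use Lemma 6 with $n=V-1\ge V/2$. If it is infinite, use $n=2k$. Then apply Lemma 1 with sufficiently small $\eta$, noting that $4\log24<13$. ∎

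## 3. Particular estimators

The fluctuations will be said to be *of order* $Q$ if the following two statements hold for all $k\ge1$:

(a) every stationary sample satisfies $\mathbb P(N_\varepsilon(T(\mu_m):m\ge1)\ge k)\le2e^{-ck/Q}$;

(b) for every consistent estimator, some hidden Markov sample satisfies $\mathbb P(N_\varepsilon(\hat T)\ge k)\ge\frac1{25}e^{-Ck/Q}$.

For $Q=\infty$, statement (b) says that no tail bound tending to zero is possible.

The following implication will be used for lower bounds:

$$R_n\ge\beta n\ \text{ for all }n\le D\quad\Longrightarrow\quad V(\varepsilon)\ge\frac{\beta^2D}{6\varepsilon^2}\ \text{ for }\varepsilon<\beta.\tag{15}$$

Indeed, the assumption forces $V(\varepsilon)>D$, and (10) applies with $n=D$.

### 3.1. Classes of sets

Let $\mathcal F$ consist of the indicators of a countable class of measurable sets. Consider complete binary trees whose internal nodes are labelled by these sets. Require that, for every path from the root to a leaf, some point belongs to exactly those sets on the path at which it turns right. The supremum $D$ of the depths of such trees is the Littlestone dimension of the dual class.

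**COROLLARY 1.** *If $1\le D\le\infty$ and $\varepsilon<1/10$, the fluctuations are of order $D/\varepsilon^2$.*

PROOF. Following such a tree gives $R_n\ge n/2$ for $n\le D$. If $D=\infty$, then $V(5\varepsilon)=\infty$. Otherwise (15) bounds $V$ from below.

Alon et al. [3] proved that the sequential Rademacher complexity of a class of Littlestone dimension $D$ is at most $C\sqrt{Dn}$. Applied to the dual class, this gives $R_n\le C\sqrt{Dn}$, and hence $V(\varepsilon)\le CD/\varepsilon^2$. Theorem 2 completes the proof. ∎

On a set of $n\ge2$ real points, both the half-lines and the class of all subsets have $D=\lfloor\log_2n\rfloor$. Binary search gives the lower bound, and different paths require different points. The Kolmogorov and total variation distances therefore both have order $\varepsilon^{-2}\log n$.

On an interval, the half-lines have $D=\infty$. Thus the Glivenko–Cantelli theorem admits no distribution-free bound on fluctuations, and replacing the empirical distribution function by another consistent estimator does not help.

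### 3.2. The Wasserstein distance

Let $(E,d)$ be a compact metric space with at least two points. Take for $\mathcal F$ a countable dense set of 1-Lipschitz functions vanishing at a fixed point. Then $\|\mu-\nu\|$ is the Wasserstein distance of order one.

For finite $S\subset E$, Talagrand's functional is

$$\gamma_2(S)=\inf\ \max_{x\in S}\sum_{j\ge0}2^{j/2}d(x,S_j),$$

where the infimum is over subsets $S_j\subset S$ with $|S_0|=1$ and $|S_j|\le2^{2^j}$. Put $\gamma=\sup_S\gamma_2(S)$.

**COROLLARY 2.** *If $\gamma<\infty$, the fluctuations in the Wasserstein distance are of order $\gamma^2/\varepsilon^2$ for all $\varepsilon$ below a threshold depending on $E$.*

PROOF. Three known facts about a finite metric space $S$ will be used [19, 20]; for the third, see also [14].

- A centred process with subgaussian increments with respect to $d$ has expected maximum at most $C\gamma_2(S)$.
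- A centred Gaussian process whose canonical distance is at least $d$ has expected maximum at least $c\gamma_2(S)$.
- There are $S'\subset S$ and an ultrametric $d'$ on $S'$ with $d'\le d\le Cd'$ and $\gamma_2(S')\ge c\gamma_2(S)$.

By Azuma's inequality, the process in (9) has subgaussian increments with respect to $\sqrt n\,d$. Hence $R_n\le C\gamma\sqrt n$ and $V(\varepsilon)\le1+C\gamma^2/\varepsilon^2$.

For the converse, choose $S'$ and $d'$ as above with $\gamma_2(S')\ge c\gamma$. Take an integer $j_0$ with $2^{-j_0}\ge\operatorname{diam}E$. For every $j\ge j_0$, attach an independent sign to each closed $d'$-ball of radius $2^{-j}$. Let $\zeta_j(x)$ be the sign of the ball containing $x$, and put $g=\sum_j2^{-j}\zeta_j$. Then

$$|g(x)-g(y)|\le4d'(x,y),\qquad\mathbb E(g(x)-g(y))^2\ge d'(x,y)^2/2.$$

Thus $g/4$ extends to a 1-Lipschitz function on $E$. Adding constants to the $f_t$ does not affect (9), so independent copies of $g/4$ may be used there. The central limit theorem on the finite set $S'$ and the second fact give $R_n\ge c\gamma\sqrt n$ for all sufficiently large $n$.

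For the finitely many remaining $n$, one has $R_n\ge\Delta/2>\varepsilon n$ when $\varepsilon$ is small. Therefore $V(\varepsilon)\ge c\gamma^2/\varepsilon^2$, and Theorem 2 applies. ∎

For the cube $[0,1]^p$ with the maximum metric, $\gamma$ is of order $\sqrt p$. The upper bound is Dudley's entropy integral [20], and the vertices give the lower bound. The fluctuations are therefore of order $p/\varepsilon^2$. The dimension enters only linearly, although for $p\ge3$ the error under independent uniform sampling decreases only like $m^{-1/p}$.

### 3.3. The distribution function

From now on $E=[0,1]$. As in [13], let $I(z)=1/(1+e^{-z})$ be the primitive of the logistic kernel, and put

$$G_\mu(u)=\int I\Big(\frac{u-x}h\Big)\,d\mu(x).$$

Then $G_{\mu_m}$ is the kernel estimator of the distribution function.

**COROLLARY 3.** *For $\varepsilon<1/100$:*

(i) *the fluctuations of the distribution function in the Lévy metric are of order $\varepsilon^{-2}\log(1/\varepsilon)$;*

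(ii) *for fixed $h\le1/4$, the fluctuations of the parameter $G_\mu$ in the supremum metric are of order $\varepsilon^{-2}\log(1/h)$.*

PROOF. (i) Round the observations to a grid of mesh $\varepsilon/4$. An $\varepsilon$-jump in the Lévy metric produces an $\varepsilon/2$-jump of the rounded sample in the Kolmogorov metric. Corollary 1 gives the upper bound.

Conversely, on a grid of mesh $3\varepsilon$, a Kolmogorov distance exceeding $\varepsilon$ implies a Lévy distance exceeding $\varepsilon$. Take the martingale used in the proof of Theorem 2(ii) for the half-lines on this grid, and apply Lemma 1 in the Lévy metric.

(ii) The functions $x\mapsto I((u-x)/h)$ are 1-Lipschitz for the metric $\min(1,|x-y|/h)$. As in Corollary 2, Dudley's bound gives

$$R_n\le C\sqrt n\int_0^1\sqrt{\log(1+1/(ht))}\,dt\le C\sqrt{n\log(1/h)}.$$

For the lower bound, put $D=\lfloor\log_2(1/2h)\rfloor$ and take $2^D$ points at spacing $2h$. Run a binary search with $u$ at midpoints between neighbouring points. Since $I(1)-1/2>1/5$, this gives $R_n\ge n/5$ for $n\le D$. Apply (15) and Theorem 2. ∎

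### 3.4. The quantile

Fix an order $r\in(0,1)$. In this subsection constants may depend on $r$, and $\asymp$ means equality up to such constants. Let $F_\mu$ be the distribution function of $\mu$. Two smoothed quantiles are defined by

$$G_\mu(q_h(\mu))=r,\qquad\tilde q_h(\mu)=\frac1{2h}\int_{r-h}^{r+h}F_\mu^{-1}(v)\,dv.$$

The first gives the estimator of [13] with a fixed smoothing parameter. The second gives Parzen's estimator [16] with the uniform kernel.

**COROLLARY 4.**

(i) *Suppose that an estimator converges in probability to the quantile of order $r$ for every hidden Markov sample for which that quantile is unique. Then, for all $\varepsilon<1$ and all $k$, the supremum of $\mathbb P(N_\varepsilon\ge k)$ over these samples equals $1$.*

(ii) *For $T=q_h$, $h\le c$ and $\varepsilon\le ch$, one has $W(\varepsilon)\asymp(h/\varepsilon)^2e^{1/(2h)}$.*

(iii) *For $T=\tilde q_h$, $h\le c$ and $\varepsilon\le1/8$, one has $W(\varepsilon)\asymp1/(h\varepsilon^2)$.*

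PROOF. Write $\pi_p=p\delta_0+(1-p)\delta_1$.

For (i), let $p_t=r+a(1/2+S_t)$ for $t\le n$, where $S_t$ is a simple random walk and $a$ is so small that $0<p_t<1$. The quantile of $\pi_{p_t}$ is unique, and it switches between $0$ and $1$ whenever $p_t$ crosses $r$. Recurrence of the walk and Lemma 1 prove the assertion.

*Lower bounds in* (ii) *and* (iii). Put $\kappa=\min(r,1-r)/4$. Suppose that $T(\pi_p)$ is monotone, with slope at least $s$ in modulus, on $[p_0-w,p_0+w]$. Suppose also that $|p_0-r|\le\kappa$, $w\le\kappa/2$ and $a:=2\varepsilon/s\le w/2$.

Run a walk with steps $\pm a$ from $p_0$ until it is $\lfloor\kappa/a\rfloor$ steps away. It visits $p_0+ia$ on average $\lfloor\kappa/a\rfloor-|i|$ times. Every step from a site with $|i|a\le w/2$ is a jump. Truncating at a large time gives

$$W(\varepsilon)\ge cw/a^2\ge cws^2/\varepsilon^2.\tag{16}$$

For $\tilde q_h$, take $p_0=r$, $w=h$ and $s=1/(2h)$. For $q_h$, differentiate the equation

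$$pI(q/h)+(1-p)I((q-1)/h)=r.$$

For $|q-1/2|\le h$ and small $h$, one finds that $p$ is close to $r$ and $|dp/dq|\asymp e^{-1/(2h)}/h$. Thus (16) applies with $w\asymp e^{-1/(2h)}$ and $s\asymp he^{1/(2h)}$.

*Upper bound in* (ii). The values of $q_h$ lie in $[h\lambda,1+h\lambda]$, where $\lambda=\log(r/(1-r))$. On this interval put $\omega(u)=\exp((|u-1/2|-1/2)/h)$, so that $\omega\le C$. Since $I'=I(1-I)$, whenever $r/2\le G_\mu(u)\le r$ one has

$$hG_\mu'(u)\ge\max\Big\{G_\mu(u)\big(1-I(u/h)\big),\ \big(1-G_\mu(u)\big)I((u-1)/h)\Big\}\ge c\,\omega(u).$$

Consequently, $q_h(\mu)\ge u+\varepsilon/2$ implies $G_\mu(u)\le r-c\varepsilon\omega(u)/h$. If $G_\mu(u)<r/2$, this holds trivially for small $c$. On the other hand, $q_h(\mu)\le u$ implies $G_\mu(u)\ge r$.

Every jump spans an interval $[u,u+\varepsilon/2]$ with $u\in(\varepsilon/2)\mathbb Z$. During that jump, the $[0,1]$-valued martingale $G_{M_t}(u)$ crosses a fixed interval of length $c\varepsilon\omega(u)/h$. Doob's upcrossing inequality gives

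$$W(\varepsilon)\le\sum_u\frac{Ch}{\varepsilon\,\omega(u)}\le C(h/\varepsilon)^2e^{1/(2h)}.$$

*Upper bound in* (iii). Let $\varphi$ be the distribution function of the uniform law on $[r-h,r+h]$. Then $\tilde q_h(\mu)=\int_0^1(1-\varphi(F_\mu(x)))\,dx$. Define $\Phi$ by $\Phi(r)=\Phi'(r)=0$ and $\Phi''=(2h^2)^{-1}\mathbf 1_{[r-h,r+h]}$. On $[0,1]$ one has $0\le\Phi\le1/(2h)$ and

$$\Phi(b)-\Phi(a)-\Phi'(a)(b-a)\ge(\varphi(b)-\varphi(a))^2.$$

Apply this to the martingale $F_{M_t}(x)$ between the exit times of $\tilde q_h(M)$. Take expectations and integrate in $x$. The Cauchy–Schwarz inequality gives $(\varepsilon/2)^2\,\mathbb EY_\varepsilon\le1/(2h)$, and (1) completes the proof. ∎

Theorem 1 turns (ii) and (iii) into exponential tail bounds for all stationary samples. It also gives lower bounds for all consistent estimators of these two parameters. The worst-case number of fluctuations is thus exponential in $1/h$ when the observations are smoothed, and linear in $1/h$ when the order of the quantile is smoothed and the estimate is updated at the sizes $1,2,4,\dots$

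## 4. A procedure for updating the estimates

The Lévy distance is unchanged when the two axes are exchanged, so it measures the accuracy of a quantile function as well as that of a distribution function. For data in $[0,1]$ and $\varepsilon<1/200$, a table of all quantiles can be maintained as follows:

(a) store the empirical distribution of the first observation;

(b) after each new observation, calculate the Lévy distance between the stored and the current empirical distributions;

(c) replace the stored distribution by the current one only when this distance exceeds $\varepsilon$.

Successive replacements are non-overlapping $\varepsilon$-jumps. By Corollary 3, for every stationary sample and every $\eta\in(0,1)$, their total number over the whole infinite sequence is at most

$$C\,\varepsilon^{-2}\log(1/\varepsilon)\,\log(2/\eta)\tag{17}$$

with probability at least $1-\eta$. If the sample is ergodic, the last table is within $\varepsilon$ of the true distribution.

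Conversely, consider any procedure whose table is within $\varepsilon$ of the true distribution, with probability tending to one, for every hidden Markov sample. Apply Lemma 1 with $\alpha=\varepsilon$ to the martingales from Corollary 3(i) at threshold $2\varepsilon$. The table must be changed during each of their jumps. Hence, for $\eta\le1/50$, no such procedure can improve on (17) by more than an absolute factor.

## References

1. T. M. Adams, A. B. Nobel, *On density estimation from ergodic processes*, Ann. Probab. 26 (1998), 794–804.
2. T. M. Adams, A. B. Nobel, *Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling*, Ann. Probab. 38 (2010), 1345–1367.
3. N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, E. Yogev, *Adversarial laws of large numbers and optimal regret in online classification*, Proc. STOC, 2021.
4. J. Avigad, J. Rute, *Oscillation and the mean ergodic theorem for uniformly convex Banach spaces*, Ergodic Theory Dynam. Systems 35 (2015), 1009–1027.
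5. S. Ben-David, D. Pál, S. Shalev-Shwartz, *Agnostic online learning*, Proc. COLT, 2009.
6. E. Bishop, *An upcrossing inequality with applications*, Michigan Math. J. 13 (1966), 1–13.
7. M. Hochman, *Upcrossing inequalities for stationary sequences and applications*, Ann. Probab. 37 (2009), 2135–2149.
8. G. Hong, T. Ma, *Vector valued q-variation for differential operators and semigroups I*, Math. Z. 286 (2017), 89–120.
9. R. L. Jones, R. Kaufman, J. M. Rosenblatt, M. Wierdl, *Oscillation in ergodic theory*, Ergodic Theory Dynam. Systems 18 (1998), 889–935.
10. A. G. Kachurovskii, *The rate of convergence in ergodic theorems*, Russian Math. Surveys 51 (1996), 653–703.
11. S. Kalikow, B. Weiss, *Fluctuations of ergodic averages*, Illinois J. Math. 43 (1999), 480–488.
12. U. Krengel, *On the speed of convergence in the ergodic theorem*, Monatsh. Math. 86 (1978), 3–6.
13. P. Kulczycki, A. L. Dawidowicz, *Kernel estimator of quantile*, Univ. Iagel. Acta Math. 37 (1999), 325–336.
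14. M. Mendel, A. Naor, *Ultrametric subsets with large Hausdorff dimension*, Invent. Math. 192 (2013), 1–54.
15. A. Neyman, *The maximal variation of martingales of probabilities and repeated games with incomplete information*, J. Theoret. Probab. 26 (2013), 557–567.
16. E. Parzen, *Nonparametric statistical data modeling*, J. Amer. Statist. Assoc. 74 (1979), 105–121.
17. G. Pisier, *Martingales with values in uniformly convex spaces*, Israel J. Math. 20 (1975), 326–350.
18. A. Rakhlin, K. Sridharan, A. Tewari, *Sequential complexities and uniform martingale laws of large numbers*, Probab. Theory Related Fields 161 (2015), 111–153.
19. M. Talagrand, *Regularity of Gaussian processes*, Acta Math. 159 (1987), 99–149.
20. M. Talagrand, *The Generic Chaining*, Springer, Berlin, 2005.
21. S. Yao, *Weak but not strong asymptotic testability*, arXiv:2607.26476 (2026).
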